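# How far can a general-sum opponent be exploited? Threats and promises in Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online learning in finite two-player turn-based general-sum Markov Games. In each episode the learner announces a policy, and an opponent who knows the game responds optimally or almost optimally. The learner observes the moves and rewards of both. The minimax value can be attained with regret polynomial in the size of the game, and the Stackelberg value cannot. We locate the boundary between the two, for a learner whose policies may depend on the history of the episode.

The *threat value* is the most the learner can guarantee when the opponent uses only actions that maximize its own worst-case return. We give a polynomial-time algorithm with square-root regret against this value. Its bound is polynomial in the size of the game and in the inverse gap between the opponent's worst-case returns. Conversely, every game can be rewritten, by copying states and spelling out the learner's decisions in several moves, so that any higher value requires exponentially many episodes. When states may not be copied and public signals are allowed, we show that the boundary in generic games is a second explicit value. It equals the Stackelberg value whenever threats suffice to reach every state.

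## 1 INTRODUCTION

A learning agent often shares its environment with another agent whose goals are neither its own nor their opposite. Markov Games [Shapley, 1953] are the standard model of this situation. Most regret guarantees for a single learner in such a game are relative to the minimax value, which treats the other agent as an enemy. Xie et al. [2020] asked whether one can do better against a weaker opponent.

Ramponi and Restelli [2022] took up this question for an opponent that best responds to the learner's policy, with the Stackelberg value as the benchmark. They observed that such an opponent can hide part of the game. It enters that part only if the learner already behaves well there, and the learner cannot find out how to behave without entering. Their lower bound is exponential in the size of the game, and their algorithm pays for every policy in its class. All intermediate benchmarks remain open:

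"How much more than the minimax value can be taken from a general-sum opponent with polynomial regret?"

Our answer rests on the distinction between threats and promises [Schelling, 1960]. A threat that is too weak is defied, so the learner carries it out, collects data and improves it. A promise that is too weak is declined, and the learner collects nothing. A promise can therefore be learned only if it can be rehearsed on some other occasion. We make the following contributions.

1. We define the *threat value*, which can exceed the minimax value by the whole range of returns. A polynomial-time algorithm attains it with square-root regret, polynomial in the size of the game and in the opponent's inverse gap. It needs no reachability assumption.
2. We prove that, for **every** game, no larger value can be attained with polynomial regret over all ways of presenting that game.
3. For presentations that do not copy states, we identify the boundary in generic games as the *rehearsal value*. The algorithm behind this result has polynomial regret against the Stackelberg value itself, under reachability and strict-incentive conditions.
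4. We show that an inverse-square dependence on the opponent's gap is necessary unless the gap is exponentially small. We also show that a restriction to Markov policies can cost an exponential factor.

**Paper outline** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 defines the two values and states the characterization. Section 5 gives the lower bounds, and Sections 6 and 7 give the algorithms. Complete proofs are in the appendices.

**Remark 1.1.** *Our feedback model is that of Ramponi and Restelli [2022], so the opponent's noisy rewards are observed. Unlike the Markov policies they define, our policies may remember the current episode and draw public signals. The algorithm for the threat value is deterministic, uses no signals, and needs one bit of memory within an episode. Our main lower bound holds against the whole class.*

## 2 RELATED WORKS

**Offline setting** Bai et al. [2021] learn approximate Stackelberg equilibria when one algorithm controls both agents. Gan et al. [2023] learn history-dependent commitments for an agent that follows recommendations during learning. In neither setting can the second agent block exploration.

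**Online setting** Brafman and Tennenholtz [2002] and Xie et al. [2020] attain the minimax value against arbitrary opponents. Liu et al. [2026] obtain square-root regret against a stronger benchmark, which restricts the opponent to the policies it actually used. That benchmark gives no credit for changing the opponent's behavior. In the first example of Section 4, a learner can match it while earning only the minimax value.

Stackelberg-type guarantees are known for myopic followers [Zhong et al., 2021] and quantal followers [Chen et al., 2023]. Nguyen-Tang and Arora [2024] obtain them when the opponent's response at a state depends only on the learner's policy at that state. A far-sighted best responder belongs to none of these classes. Zhao et al. [2023] find an exponential barrier, similar to that of Ramponi and Restelli, in linear Stackelberg games.

**Threats and promises** Enforcing behavior by minimax punishment is classical; see Thuijsman and Raghavan [1997] for turn-based games. Letchford et al. [2012] and Bošanský et al. [2017] use punishments and signals to compute optimal commitments in known games. Our plans are built in the same way. The persistence of errors about unvisited parts of a game is the theme of self-confirming equilibrium [Fudenberg and Levine, 1993].

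## 3 PRELIMINARIES

### 3.1 GAMES AND COMMITMENTS

A game $G$ has $S$ states, split into those of the *leader*, $\mathcal S_1$, and those of the *opponent*, $\mathcal S_2$. Each state has at most $A$ actions, where $A\ge2$. Playing a state-action pair $x=(s,a)$ produces two rewards in $[0,1]$, with means $r_1(x)$ and $r_2(x)$. It also produces a successor drawn from $P(\cdot\mid x)$, which is a state or the terminal symbol $\bot$. We write $Pf(x)$ for the mean of $f$ at the successor.

Play starts at $s_0$. States are numbered so that transitions go forward, and every path has at most $H\le S$ moves. Any finite-horizon game takes this form once the step is included in the state. The leader knows the numbered states, their owners and actions, $H$, and the number $K$ of episodes.

A *commitment* $\pi$ is a randomized history-dependent policy of the leader. After each action it may also draw a public signal from a finite set. A *history* lists the states, actions and signals of the current episode. The opponent's policies $\nu$ depend on the same histories.

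**Value Functions** Let $V_i^{\pi,\nu}(h)$ be the expected remaining reward of agent $i$ at history $h$. We omit $h$ at the start of the game. Let $V_2^{\pi,*}=\max_\nu V_2^{\pi,\nu}$, with action values $Q_2^{\pi,*}$.

For a set $E$ of states, define $W^E(\bot)=0$ and

$$W^E(x)=r_2(x)+PW^E(x),\qquad W^E(s)=\begin{cases}\min_aW^E(s,a)&s\in\mathcal S_1\setminus E,\\ \max_aW^E(s,a)&\text{otherwise.}\end{cases}$$

This is the opponent's value when the leader helps it on $E$ and hurts it elsewhere. It is nondecreasing in $E$.

The opponent's *security value* is $U=W^\emptyset$. At its own states, the *gap* of an action is $\Delta(s,a)=U(s)-U(s,a)$. An action is *secure* if its gap is zero. Let $\Delta_{\min}$ be the smallest positive gap, or $H$ if there is none. Playing secure actions guarantees $U$, so

$$V_2^{\pi,*}(h)\ge U(s)\quad\text{for every }\pi\text{ and every history }h\text{ ending at }s.\tag{1}$$

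## 4 PROBLEM STATEMENT

In episode $k$ the leader announces $\pi_k$. The opponent, who may know the game and the entire past, chooses $\nu_k$. The leader then observes the episode, including both rewards. For a benchmark $v$, set

$$\mathrm{Regret}_v(K)=\sum_{k=1}^K\big(v-V_1^{\pi_k,\nu_k}\big).$$

The opponent's own regret in episode $k$ is $\rho_k=V_2^{\pi_k,*}-V_2^{\pi_k,\nu_k}$. It is *$R$-rational* if $\sum_k\rho_k\le R$ always. Best responders are $0$-rational, however they break ties. The Stackelberg value $V^{\rm SE}$ is the supremum of $V_1^{\pi,\nu}$ over commitments $\pi$ and best responses $\nu$.

**The threat value** Restrict the opponent to actions of gap at most $\gamma$, and let it minimize the leader's return. Let $V^{\rm thr}_\gamma$ be the value of this zero-sum game. The *threat value* is $V^{\rm thr}=V^{\rm thr}_0$. Two backward inductions compute it.

**The rehearsal value** A *plan* is a pair $(\pi,\nu)$ with $\nu$ deterministic. It has *margin* $\gamma$ if $V_2^{\pi,\nu}(h)\ge U(s)+\gamma$ at every history $h$ of positive probability where $\nu$ plays an insecure action at a state $s$. Let $V(\gamma,E)$ be the supremum of $V_1^{\pi,\nu}$ over plans of margin $\gamma$ that visit only states of $E$, with $\sup\emptyset=0$.

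Call $E$ *closed* if it contains $s_0$ and every possible successor state of each pair $(s,a)$ with

$$s\in E\quad\text{and}\quad W^E(s,a)\ge U(s).$$

The inequality holds for all leader actions and all secure actions. For an insecure action, it says that help on $E$ alone makes the action acceptable. By monotonicity, intersections of closed sets are closed, so there is a smallest closed set $\mathcal S^\star$. The *rehearsal value* is $V^{\rm reh}=V(0,\mathcal S^\star)$.

**Proposition 4.1.** $V^{\rm minimax}\le V^{\rm thr}\le V^{\rm reh}\le V(0,\mathcal S_1\cup\mathcal S_2)=V^{\rm SE}$.

Each inequality can be strict. Let the opponent choose between *out*, which pays it $1/2$ and ends the game, and *in*, after which the leader gives it $0$ or $1$.

- If the leader's only reward is $1$ for *out*, then $V^{\rm minimax}=0$ and $V^{\rm thr}=1$.
- If its only reward is $1$ for *in*, then $V^{\rm reh}=0$ and $V^{\rm SE}=1$.
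- In the second game, add an opening move that lets the leader skip the opponent's decision and go straight to its own. Then $V^{\rm thr}=0$ and $V^{\rm reh}=1$.

**Presentations** To ask what can be learned efficiently in one game, we consider all the ways of writing it down. A *presentation* of $G$ is obtained by finitely many operations of two kinds.

- *Copying.* Add a copy of a state, with the same owner, actions, rewards and transitions. Redirect some of the original's incoming transitions to it.
- *Spelling out.* Replace a leader state $s$ by an acyclic graph of leader states, all reachable from one entry. Each action either moves within the graph, deterministically and with zero rewards, or exits with the rewards and transition of an action of $s$. Every action of $s$ occurs as an exit.

Copying leaves the game tree unchanged, and spelling out lets one choice take several moves. By backward induction, both preserve $V^{\rm minimax}$, $V^{\rm thr}$ and the opponent's gaps.

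A value $v$ is *attainable* on a class of games if, for some algorithm, polynomial $p$ and $\alpha<1$,

$$\mathbb E[\mathrm{Regret}_v(K)]\le p(S,A)\,K^\alpha$$

for every $K$, every game in the class (with its own $S$ and $A$), and every $1$-rational opponent. The algorithm, $p$ and $\alpha$ may depend on the class.

A game is *generic* if $W^E(s,a)\ne U(s,a')$ for all $E$, all $s\in\mathcal S_2$ and all $a\ne a'$. The difference increases at unit rate in $r_2(s,a)$, so almost every $r_2$ gives a generic game.

**Theorem 4.1** (The boundary of efficient exploitation)**.**

*(a) For every game $G$, a value $v$ is attainable on the presentations of $G$ if and only if $v\le V^{\rm thr}$. If each opponent state has a unique secure action, this remains true when only exact best responders are considered.*

*(b) For every generic $G$, a value $v$ is attainable on the presentations of $G$ that use no copying if $v<V^{\rm reh}$. It is not attainable on them if $v>V^{\rm reh}$.*

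Appendix D derives this theorem from the results of the next three sections.

## 5 HARDNESS OF LEARNING PROMISES

We adapt the chain of Ramponi and Restelli [2022] so that it can be inserted into any game. A *lock* at a leader state $s$ has a key in $\{0,1\}^n$ and a *default* action. It spells out $s$ as $n$ binary decisions followed by a state offering all actions of $s$. A correct key bit advances along the chain. A wrong bit exits at once with the default action. The lock *opens* if all $n$ bits are correct.

**Intuition on the lower bound** We lock the states where a promise would have to be kept, and choose defaults that are bad for the opponent. The opponent sees that the announced policy will almost certainly fail to open the locks, and stays away. The leader then learns nothing about the keys.

**Theorem 5.1** (Every game can conceal its promises)**.** *Let $G$ be any game, with parameters $S,A,H$. Let $n,K\ge1$ and $\eta>0$, and fix any algorithm, which may know $G$.*

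*(a) There are a presentation of $G$ with at most $(n+2)S$ states and $A$ actions, and an opponent with $\rho_k\le\eta$ for all $k$, such that*

$$\frac1K\,\mathbb E\sum_{k=1}^KV_1^{\pi_k,\nu_k}\le V^{\rm thr}+\frac{KH^3A^H}{\eta\,2^n}.$$

*(b) The same holds with $V^{\rm reh}$ in place of $V^{\rm thr}$, for a presentation that uses no copying.*

*(c) If secure actions are unique, the bound in (a) holds with $\eta=\Delta_{\min}$ for an exact best responder.*

### 5.1 PROOF SKETCH OF THEOREM 5.1

Draw the keys at random and confine the opponent to actions that never lead to a lock. The resulting interaction is independent of the keys. Each announced commitment therefore has an exponentially small chance of opening a lock, whatever the opponent does. So the opponent loses almost nothing by staying confined. For (b), we lock the leader's states outside $\mathcal S^\star$. For (a), we first copy the states to record whether the opponent has departed from a fixed secure policy.

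### 5.2 DISCUSSION ON THEOREM 5.1

Ramponi and Restelli suggested that regret must grow with the opponent's inverse gap, whatever the leader's own gaps are. The next result confirms this.

**Proposition 5.1.** *Let $n\ge45$ and $0<\gamma\le1/8$. For every algorithm there is a game with $n+1$ states, $A=H=2$, $\Delta_{\min}=\gamma$ and $V^{\rm thr}=V^{\rm SE}=1$, in which a best responder causes expected regret at least*

$$\tfrac12\left\lfloor\min\{K,\ e^{n/16},\ n/(4096\gamma^2)\}\right\rfloor.$$

Memory within an episode can also be essential, even when a Markov commitment is optimal.

**Proposition 5.2.** *For every $n$ there is a family of games with $2n+1$ states and $A=H=2$, in each of which a Markov commitment attains $V^{\rm SE}=1$. Against best responders, Theorem 7.1 gives regret $\widetilde O(\mathrm{poly}(n)\sqrt K)$ on this family. Every algorithm restricted to Markov commitments has worst-case expected regret at least $\frac12\lfloor\min\{K,e^{n/8}/2\}\rfloor$.*

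## 6 THREAT VALUE ITERATION

Our first algorithm punishes each action of the opponent $m$ times, and afterwards tolerates it. It never needs to estimate an action that the opponent declines to play.

For $\delta\in(0,1]$, set $\iota=\log(10SAK/\delta)$ and $C=HS\sqrt{AH\iota}$. Let $N_k(x)$ count the visits to $x$ before episode $k$. Let $\widehat r_{i,k}$ and $\widehat P_k$ be the empirical estimates, with zero rewards and successor $\bot$ for unvisited pairs. Put

$$\beta_k(x)=\min\Big\{H,\ 2H\sqrt{S\iota/N_k(x)}\Big\}.$$

The algorithm runs two recursions, both with value $0$ at $\bot$. The first is optimistic zero-sum value iteration, as in Xie et al. [2020], directed against the opponent:

$$\underline Q_k=\max\{0,\ \widehat r_{2,k}+\widehat P_k\underline V_k-\beta_k\}.\tag{2}$$

Here $\underline V_k(s)$ is the minimum of $\underline Q_k(s,\cdot)$ on $\mathcal S_1$ and the maximum on $\mathcal S_2$. To *punish* is to play minimizers of $\underline Q_k$ for the rest of the episode.

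The second recursion concerns the leader's own return:

$$\overline Q_k=\min\{H,\ \widehat r_{1,k}+\widehat P_k\overline V_k+\beta_k\}.\tag{3}$$

On $\mathcal S_1$, $\overline V_k(s)$ is the maximum of $\overline Q_k(s,\cdot)$. On $\mathcal S_2$, it is the minimum over the *tolerated* actions, or $H$ if there are none.

**Algorithm 1** Threat Value Iteration (TVI)

> **Input:** $m$, $\delta$. Set $c(x)=0$ for every pair $x$ of the opponent.
>
> **For** $k=1,\dots,K$:
>
> 1. Call $x$ tolerated if $c(x)=m$. Compute (2) and (3).
> 2. Announce: play maximizers of $\overline Q_k$ until the opponent plays a pair that is not tolerated, then punish.
> 3. Observe the episode. If a pair $x$ triggered a punishment, increase $c(x)$ by one.

### 6.1 REGRET GUARANTEES

**Theorem 6.1** (Regret of TVI)**.** *Run TVI in any game against any opponent. Let $R=\sum_k\rho_k$ and $\gamma_m=R/m+16C/\sqrt m$. With probability at least $1-\delta$, the benchmark $v=V^{\rm thr}_{\gamma_m}$ satisfies*

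$$\mathrm{Regret}_v(K)\le15C\sqrt K+HSAm.$$

*In particular, against an $R$-rational opponent, taking $\delta=1/K$ and choosing $m$ from $R$ and $\Delta_{\min}$ gives*

$$\mathbb E[\mathrm{Regret}_{V^{\rm thr}}(K)]=\widetilde O\left(HS\sqrt{AHK}+\frac{H^4S^3A^2}{\Delta_{\min}^2}+\frac{HSAR}{\Delta_{\min}}\right).$$

### 6.2 PROOF SKETCH OF THEOREM 6.1

Over $m$ punishments of $(s,a)$, the opponent averages at most $U(s,a)+O(C/\sqrt m)$. It could have had $U(s)$ each time. An action that survives $m$ punishments is therefore nearly secure. This makes $\overline V_k$ an upper bound on the benchmark. The leader falls short of $\overline V_k$ only through bonuses and through at most $SAm$ punishments.

### 6.3 DISCUSSION ON THEOREM 6.1

The term in $\sqrt K$ has the same form as that of Ramponi and Restelli, though our $S$ counts state-step pairs. Their additive term grows with the number of policies and with an inverse visitation probability. Ours involves neither. The price is a lower benchmark, and Theorem 5.1 shows that it cannot be raised.

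Since $V^{\rm thr}_\gamma\ge V^{\rm minimax}$ for every $\gamma$, the same run keeps the minimax guarantee if the opponent is irrational.

## 7 REHEARSING PROMISES

In this section secure actions are unique. Fix $\gamma,d\in(0,1]$. For a state or pair $y$, let $\mathrm{Reach}(y)$ be the set of states that the leader can visit with probability at least $d$, starting from $y$, if the opponent plays securely thereafter. Define $E_0=\mathrm{Reach}(s_0)$ and

$$E_{j+1}=E_j\cup\bigcup\Big\{\mathrm{Reach}(s,b):\ s\in E_j\cap\mathcal S_2,\ W^{E_j}(s,b)\ge U(s)+\gamma\Big\}.$$

Our second algorithm uses threats to reach $E_0$ and learns how to help the opponent there. It then promises this help in exchange for access to $E_1$, and continues for $L$ rounds. Finally it learns optimistically among the plans it has verified. Appendix C gives the full specification.

### 7.1 REGRET GUARANTEES

**Theorem 7.1** (Regret with rehearsal)**.** *Suppose that secure actions are unique and $\Delta_{\min}\ge\gamma$. Let $\ell=\log(2SAK)$. There is an algorithm that, given $\gamma,d,L,R$, satisfies against every $R$-rational opponent*

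$$\mathbb E[\mathrm{Regret}_{V(\gamma,E_L)}(K)]\le O\big(HS\sqrt{AHK\ell}\big)+(1+R)\left(\frac{SA\ell}{d\gamma}\right)^{O(L+1)}.$$

### 7.2 PROOF SKETCH OF THEOREM 7.1

With the goal of reaching a given state, TVI lets the leader try any continuation from that state. This suffices to learn a helpful policy by backward induction. A promise with slack of order $\gamma$ remains attractive if the leader replaces it by exploration with probability of order $\gamma/H$. This opens the next set of states. Whenever the opponent refuses a sound offer, the punishment improves, so refusals are few.

### 7.3 DISCUSSION ON THEOREM 7.1

Suppose also that $E_0$ contains every state, and take $L=0$. The regret is then polynomial against every commitment whose best response beats the other actions by $\gamma$ at each history it reaches. If an optimal commitment has this property, the benchmark is $V^{\rm SE}$. Ramponi and Restelli asked for structure that removes the dependence on the number of policies, and this is one such structure.

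Theorem 7.1 is a statistical result. We make no claim about the running time of its planning step.

## 8 CONCLUSIONS

**Contributions** For every turn-based game, the threat value is exactly what can be attained with polynomial regret regardless of presentation. If states are not copied, promises that can be rehearsed become learnable too. In generic games they account for all of the further gain.

**Future directions** We have not optimized the polynomial factors, and Theorem 4.1(b) leaves the endpoint $v=V^{\rm reh}$ open. The corresponding boundary is also unknown for Markov commitments, for simultaneous moves, and for a leader that does not see the opponent's rewards.

## NOTATION

| Symbol | Meaning |
|---|---|
| $\mathbb E_k$ | Expectation given the past and $(\pi_k,\nu_k)$ |
| $B_k$ | Sum of $\beta_k$ over the pairs visited in episode $k$; at most $H^2$ |
| $\mathcal E$ | The confidence event of Lemma E.1 |

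## A LOWER BOUNDS

### A.1 Proof of Theorem 5.1

Throughout, $A$ and $H$ refer to the game without locks. Suppose we are given a set $E\ni s_0$. For each $s\in E\cap\mathcal S_2$, suppose we are given a set $D(s)$ of actions that contains a secure one. Assume that:

- (i) from $E$, the leader's actions and the actions in $D$ lead only to $E\cup\{\bot\}$;
- (ii) $W^E(s,a)\le U(s)$ whenever $s\in E\cap\mathcal S_2$ and $a\notin D(s)$.

Lock every $s\in\mathcal S_1\setminus E$, with a minimizer of $W^E(s,\cdot)$ as its default. Let $z$ be the collection of keys, drawn independently and uniformly.

Call a policy of the opponent *confined* if it plays in $D$ on $E$. By (i), its play never meets a lock. For each $\pi$, fix a deterministic policy $\nu^\pi$ that is best for the opponent among confined policies. We can choose it independently of $z$. Let $q(\pi,z)$ be the maximum, over all $\nu$, of the probability that a lock opens in an episode.

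**Step 1: locks rarely open.** For every fixed $\pi$,

$$\mathbb E_z\,q(\pi,z)\le HA^H2^{-n}.\tag{4}$$

Indeed, the opponent moves at most $H$ times. The probability of any trajectory under any $\nu$ is thus at most $A^H$ times its probability under uniformly random actions. Under uniformly random actions, the key of a lock is independent of the history with which it is entered. Each of the at most $H$ locks entered then opens with probability $2^{-n}$.

**Step 2: confinement costs little.** Fix $\pi$, $z$ and any $\nu$. Let $\tau$ be the first move at which $\nu$ leaves $D$. Then

$$V_2^{\pi,\nu}\le V_2^{\pi,\nu^\pi}+Hq(\pi,z)-\mathbb E\Big[\mathbf 1_{\tau<\infty}\big(U(s_\tau)-W^E(s_\tau,a_\tau)\big)\Big].\tag{5}$$

To see this, let $\nu'$ imitate $\nu$ before $\tau$ and play secure actions in $D$ from $\tau$ on. It is a mixture of confined policies, so its value is at most $V_2^{\pi,\nu^\pi}$. From $\tau$ on it collects at least $U(s_\tau)$ in expectation.

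Under $\nu$, each locked state is left by its default until some lock opens. Up to that moment, accumulated reward plus $W^E$ is a supermartingale. After it, at most $H$ more is collected. So from $\tau$ on, $\nu$ collects at most $W^E(s_\tau,a_\tau)$ plus $H$ times the conditional probability that a lock opens. Subtracting proves (5).

By (ii) and (5), $\nu^\pi$ is within $Hq(\pi,z)$ of a best response.

**Step 3: the opponent.** Let the opponent play $\nu^\pi$ if $Hq(\pi,z)\le\eta$, and a best response otherwise. Then $\rho_k\le\eta$ always.

Consider the *reference run*, in which the opponent always plays $\nu^\pi$. Its commitments $\pi_k^\circ$ are independent of $z$. The actual run can be coupled to agree with it unless $Hq(\pi_k^\circ,z)>\eta$ for some $k$. By (4) and Markov's inequality, this has probability at most $KH^2A^H2^{-n}/\eta$. Hence, for some $z$,

$$\frac1K\,\mathbb E\sum_kV_1^{\pi_k,\nu_k}\le\sup_\pi V_1^{\pi,\nu^\pi}+\frac{KH^3A^H}{\eta\,2^n}.\tag{6}$$

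**Part (b).** Take $E=\mathcal S^\star$ and $D(s)=\{a:W^E(s,a)\ge U(s)\}$. Conditions (i) and (ii) hold by definition. The plan $(\pi,\nu^\pi)$ stays in $\mathcal S^\star$, where the game is unchanged. It has margin $0$, because switching to secure play is allowed within confinement. The supremum in (6) is therefore at most $V^{\rm reh}$.

**Part (a).** Let $\nu^\circ$ be a deterministic Markov optimal policy of the minimizer in the game defining $V^{\rm thr}$. Copy every state, in increasing order. Redirect transitions so that play moves to the copies at the first departure from $\nu^\circ$ and stays there.

Let $E$ be the set of originals and $D(s)=\{\nu^\circ(s)\}$. Condition (i) is immediate. On the copies $W^E=U$, so $W^E(s,a)=U(s,a)$ for $a\notin D(s)$, which gives (ii). No commitment earns more than $V^{\rm thr}$ against $\nu^\circ$, so (6) gives the claim.

**Part (c).** Use the construction of (a), with an exact best responder. Every action outside $D$ has gap at least $\Delta_{\min}$. By (5), a best response departs from $\nu^\circ$ with probability at most $Hq(\pi,z)/\Delta_{\min}$. Couple the actual and reference runs until the first departure. By (4), they separate with probability at most $KH^2A^H2^{-n}/\Delta_{\min}$, and (6) follows as before. ∎

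### A.2 Proof of Proposition 5.1

Draw $z\in\{0,1\}^n$ uniformly. The opponent moves first. *Out* ends the game with rewards $(1,\frac12+\gamma)$. *In* leads to a uniformly random leader state $i\in[n]$. There, action $a\in\{0,1\}$ gives the opponent a Bernoulli reward of mean $\frac12+4\gamma\mathbf 1\{a\ne z_i\}$. All other rewards are zero. Thus *out* is secure and *in* has gap $\gamma$.

Suppose a commitment plays $1$ at state $i$ with probability $p_i$. Call $\frac1n\sum_i|p_i-z_i|$ its *error*. If the error exceeds $1/4$, the best response is *in*.

Let $T$ be the integer part in the statement, and consider the run in which the opponent always plays *in*. Let $F$ be the event that one of its first $T$ commitments has error at most $1/4$. Write $\mathbb P$ for the joint law of $z$ and these $T$ episodes. Write $\mathbb Q$ for the law when all the Bernoulli means are $1/2$.

Under $\mathbb Q$ the commitments are independent of $z$. Hoeffding's inequality gives $\mathbb Q(F)\le Te^{-n/8}\le e^{-n/16}$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le64\gamma^2T\le n/64$. By data processing,

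$$\mathbb P(F)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(F))}\le\frac14+\frac{16\log2}{n}\le\frac12.$$

Outside $F$, a best responder plays *in* throughout the first $T$ episodes, and the regret is at least $T$. ∎

### A.3 Proof of Proposition 5.2

The leader has states $(i,j)\in[n]\times\{0,1\}$. At each it gives the opponent $0$ or $1$, and the game ends. The opponent moves first. *Out* has rewards $(0,\frac14)$ and leads to a uniformly random leader state. *In* has rewards $(1,0)$ and leads to $(i,z_i)$ for a uniformly random $i$.

Giving $1$ exactly at the states $(i,z_i)$ induces *in*, so a Markov commitment attains $1$. Theorem 7.1 applies with $\gamma=1/4$, $d=1/(2n)$, $L=0$ and benchmark $1$.

Suppose a Markov commitment gives $1$ with probability $p_{i,j}$. Then *in* is a best response only if

$$\frac1n\sum_i\frac{p_{i,z_i}-p_{i,1-z_i}}2\ge\frac14.$$

For uniform $z$, this has probability at most $e^{-n/8}$ by Hoeffding's inequality. The run in which the opponent always plays *out* is independent of $z$. By a union bound, with probability at least $1/2$ the actual run agrees with it for $\lfloor\min\{K,e^{n/8}/2\}\rfloor$ episodes. ∎

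## B PROOF OF THEOREM 6.1

The following lemma applies to any sequence of commitments whose punishments follow (2). Fix a pair $x$ of the opponent and $g\in(0,H]$. A punishment triggered by playing $x$ at history $h$ is *$g$-avoidable* if $V_2^{\pi_k,*}(h)\ge U(x)+g$.

**Lemma B.1.** *On $\mathcal E$, outside an event of probability $e^{-\iota}$, if $x$ triggers $m$ punishments that are $g$-avoidable, then*

$$g\le\frac1m\sum_k\rho_k+\frac{16C}{\sqrt m}.$$

*Proof.* If $m<4\iota$, the right side exceeds $H$. Assume $m\ge4\iota$. Let $I_k$ indicate that episode $k$ contains one of the first $m$ such punishments. Let $Y_k$ be the opponent's return from the triggering move on.

During a punishment, each pair $(s,a)$ played satisfies $\underline V_k(s)\ge\underline Q_k(s,a)$. Telescoping (10) gives, on $\mathcal E$,

$$\mathbb E_k[I_kY_k]\le\mathbb E_k\big[I_k(U(x)+2B_k)\big].\tag{7}$$

The opponent could imitate $\nu_k$, but switch to a best response when about to trigger such a punishment. It gains at most $\rho_k$ by doing so. Hence $\mathbb E_k[I_k(U(x)+g-Y_k)]\le\rho_k$.

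Thus $Z_k=I_k(g-2B_k)$ satisfies $\mathbb E_kZ_k\le\rho_k$ on $\mathcal E$, and $|Z_k|\le2H^2I_k$ always. If $\sum_kI_k=m$, Lemmas E.2 and E.3(a) give

$$mg\le\sum_k\rho_k+12C\sqrt m+4H^2\sqrt{m\iota}.$$

Finally, $H^2\sqrt\iota\le C$ because $H\le S$. ∎

*Proof of Theorem 6.1.* We work on $\mathcal E$.

**Step 1: tolerated actions are nearly secure.** By (1), every punishment triggered by an insecure pair $x$ is $\Delta(x)$-avoidable. By Lemma B.1, outside an event of probability $SAe^{-\iota}$, every tolerated pair has gap at most $\gamma_m$.

**Step 2: optimism.** Let $\Phi$ be the value function of the game defining $V^{\rm thr}_{\gamma_m}$. We show $\overline V_k\ge\Phi$ by backward induction. Inequality (11) passes the bound from successors to pairs. At a leader state, both functions are maxima over all actions. At an opponent state, $\overline V_k$ is either $H$ or a minimum over a subset of the actions allowed for $\Phi$.

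**Step 3: accounting.** Let $J_k$ indicate a punishment in episode $k$. Every pair $(s,a)$ played before the triggering move satisfies $\overline V_k(s)\le\overline Q_k(s,a)$. At the triggering state, $\overline V_k\le H$. Rewards are nonnegative, so telescoping (11) gives

$$\overline V_k(s_0)-V_1^{\pi_k,\nu_k}\le\mathbb E_k[2B_k+HJ_k].\tag{8}$$

The variable on the right lies in $[0,3H^2]$. By the Azuma–Hoeffding inequality and Lemma E.2, outside an event of probability $e^{-\iota}$,

$$\sum_k\mathbb E_k[2B_k+HJ_k]\le15C\sqrt K+H\sum_kJ_k.\tag{9}$$

Since $\sum_kJ_k\le SAm$, the first claim follows. The failure probabilities sum to less than $\delta$.

For the second claim, let $m$ be the least integer exceeding both $2R/\Delta_{\min}$ and $(32C/\Delta_{\min})^2$. Then $\gamma_m<\Delta_{\min}$, so the benchmark is $V^{\rm thr}$. The failure event adds at most $H$ to the expected regret. ∎

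## C PROOF OF THEOREM 7.1

The sets $E_j$ stabilize within $S$ steps, so assume $L\le S$. Set $\delta=1/(SK^2)$ and

$$R'=2R+H\iota,\quad\epsilon=\frac\gamma{8H},\quad\kappa=\Big\lceil\frac{16H}{d\gamma}\Big\rceil,\quad m=\Big\lceil\frac{16R'}\gamma+\Big(\frac{256C}\gamma\Big)^2\Big\rceil.$$

Let $n$ be a large enough absolute constant times $HSAm+C^2\kappa+R'/\epsilon+C^2/\epsilon^2$, rounded up.

In this appendix, *avoidable* means $\gamma/4$-avoidable. By Lemma B.1, if the opponent's total regret is at most $R'$, each pair triggers fewer than $m$ avoidable punishments. We argue on the event that all concentration bounds hold, and bound its probability at the end.

### C.1 Reaching a state

A commitment *hands over* at a state or pair $y$ if, on designated histories, it continues with the current commitment of another procedure for the game started at $y$. That procedure keeps its own data. In a game started at a pair, the first move is forced and is never punished.

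The episodes with a hand-over form a run of the inner procedure. If a hand-over occurs at history $h$, the opponent's regret in that run is $V_2^{\pi_k,*}(h)-V_2^{\pi_k,\nu_k}(h)\in[0,H]$. Set this quantity to zero when there is no hand-over. Its conditional mean is at most $\rho_k$, since the opponent could switch to a best response at $h$. By Lemma E.3(b), each inner run, at any depth, faces total opponent regret at most $R'$.

We use two procedures, called *links*. A link is *sound* if, for any prescribed $t\ge n$, its first $\kappa t$ episodes contain at least $t$ hand-overs, whatever follows them.

**Walk from $y$ to a state $s$.** Run TVI from $y$, with zero rewards in (3) and with $\overline V_k(s)$ fixed at $1$. Hand over if $s$ is reached before any punishment.

This link is sound if $s\in\mathrm{Reach}(y)$. Step 1 of Appendix B does not depend on what follows a hand-over, so tolerated actions are secure. Step 2 shows that the optimistic value at $y$ is at least $d$. In Step 3, stop the telescoping at a hand-over as well. The number of hand-overs in $\kappa t$ episodes is then at least

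$$d\kappa t-O(C\sqrt{\kappa t})-HSAm\ge t.$$

**Offer of $b$ at $s\in\mathcal S_2$, backed by a Markov policy $\omega$.** Punish every action other than $b$. After $b$, toss a public coin. With probability $\xi=\gamma/(4H)$ hand over at $(s,b)$, and otherwise follow $\omega$.

This link is sound if $Q_2^{\omega,*}(s,b)\ge U(s)+3\gamma/4$. Accepting is then worth at least $U(s)+\gamma/2$, so every refusal is avoidable. There are fewer than $Am$ refusals. Since $\kappa t\ge4t/\xi$, there are at least $2t/\xi$ acceptances. A Chernoff bound gives at least $t$ hand-overs.

A *route* is a chain of links that starts at $s_0$, alternates walks and offers, and begins and ends with a walk. At most $(SA+1)^j$ routes with at most $j$ offers end at a given state. If all links of such a route are sound, $\kappa^{2j+1}n$ episodes produce $n$ hand-overs at its end.

### C.2 The rehearsal phase

The algorithm runs rounds $j=0,\dots,L$, and round $j$ builds a Markov policy $\omega_j$.

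To run an *experiment* at $s$ in round $j$, try every route to $s$ with at most $j$ offers, all backed by $\omega_{j-1}$. Run each route for $\kappa^{2j+1}n$ episodes, with fresh copies of all procedures, handing over to the experiment at its end. Keep the first $n$ trials of the first route that produces that many. If none does, the experiment *fails*.

Build $\omega_j$ by visiting the leader's states in decreasing order, as in Bagnell et al. [2003]. At $s$, run the experiment "play $a$, then follow $\omega_j$" for every $a$. Let $\omega_j(s)$ be the action with the largest average return to the opponent. If one of these experiments fails, choose any action.

We claim that $Q_2^{\omega_j,*}\ge W^{E_j}-\gamma/4$ on all pairs, and that no experiment of round $j$ fails on $E_j$.

For $j\ge1$, assume the claim for $j-1$. By the definition of $E_j$ and the monotonicity of $W^E$, every state of $E_j$ ends a route with at most $j$ offers whose links are all sound. For $j=0$, a single walk suffices. So no experiment fails on $E_j$.

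In a successful experiment, the average return is within $R'/n+O(H\sqrt{\iota/n})\le\epsilon$ of $Q_2^{\omega_j,*}(s,a)$. Hence $\omega_j$ is within $2\epsilon$ of the maximum at the leader's states in $E_j$. At its other states, any action is at least the minimum. Backward induction gives the claim, since $2H\epsilon=\gamma/4$.

Finally, use the routes of round $L$ to run two kinds of experiment at every $s\in\mathcal S_2$.

1. *Punish every action.* Punishments of insecure actions are avoidable, so the secure action is played more than $n/2$ times. This identifies it. Let $\widehat U(s)$ be the opponent's average return. By (1), the mean return in a trial is at least $U(s)$ minus the opponent's regret. By the telescoping in (7), it is at most $U(s)+2\mathbb E_kB_k$. Therefore
$$|\widehat U(s)-U(s)|\le R'/n+O(C/\sqrt n)\le\gamma/8.$$
2. *For each $b$: follow $\omega_L$ after $b$, and punish every other action.* If $W^{E_L}(s,b)\ge U(s)+\gamma$, refusals are avoidable. Then $b$ is played at least $n/2$ times.

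These conclusions hold whenever the experiment succeeds, and in particular on $E_L$.

Call a pair *known* if it has been played at least $n/2$ times and, for a pair of the opponent, experiment 1 succeeded at its state. From now on the estimates use all the data. Thus $\beta_k\le\epsilon$ on known pairs.

### C.3 The commitment phase

Let $\widehat G_k$ be the empirical game. A plan is *admissible* if two conditions hold at every history it reaches in $\widehat G_k$:

- it uses only known pairs;
- if it prescribes an insecure action at $s$, the opponent's return in $\widehat G_k$ is at least $\widehat U(s)+\gamma/2$.

Define the plan's *index* by running (3) over these histories, with $\overline V_k(h)$ the average of $\overline Q_k(h,\cdot)$ under the plan. Select an admissible plan whose index is within $1/K$ of the supremum. Announce that the leader will follow it, punish any departure, and play arbitrarily after a transition never seen before. If no plan is admissible, play arbitrarily.

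Consider a plan that uses only known pairs in $\widehat G_k$. At each history it reaches there, the opponent's returns from obeying in $G$ and in $\widehat G_k$ differ by at most $H\epsilon=\gamma/8$. This follows by backward induction, applying Lemma E.1 to the true continuation values.

**Optimism.** Take any plan of margin $\gamma$ that stays in $E_L$. Its leader pairs and secure pairs are known. If it uses an insecure pair $(s,b)$, its return to the opponent there is at least $U(s)+\gamma$. That return is at most $W^{E_L}(s,b)$, because the plan stays in $E_L$. So this pair is known too.

Every history the plan reaches in $\widehat G_k$ is also reached in $G$. At its insecure actions, the empirical return is at least $\widehat U(s)+3\gamma/4$. The plan is therefore admissible. By Lemma E.1 and backward induction, its index is at least its true value to the leader. So the selected index is at least $V(\gamma,E_L)-1/K$. If no plan is admissible, the benchmark is zero.

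**Few departures.** Suppose the opponent plays $b'$ where $b$ is prescribed. If $b$ is secure, then $b'$ has gap at least $\gamma$. If $b$ is insecure, obeying is worth at least

$$\widehat U(s)+\gamma/2-\gamma/8\ge U(s,b')+\gamma/4.$$

In both cases the punishment is avoidable. There are thus at most $SAm$ departures.

**Accounting.** At most $S^2A$ episodes contain a new transition. Let $J_k$ indicate a departure or a new transition, and set $\overline V_k=H$ after a new transition. Inequalities (8) and (9) then hold by the same telescoping. The regret of this phase is at most

$$15C\sqrt K+H(SAm+S^2A)+1.$$

The rehearsal phase lasts at most $(L+3)SA(SA+1)^L\kappa^{2L+1}n$ episodes, each costing at most $H$. This is within the stated bound. If it exceeds $K$, there is nothing more to prove. Otherwise $O(SK)$ procedures are started, and the concentration bounds for each fail with probability $O(\delta)$. The total failure probability is $O(1/K)$, which adds $O(H)$ to the expected regret. ∎

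## D PROOFS FOR SECTION 4

*Proof of Proposition 4.1.* Restricting the minimizer cannot lower the value, which gives the first inequality. The optimal Markov policies of the game defining $V^{\rm thr}$ form a plan with no insecure action. This plan stays in $\mathcal S^\star$, which gives the second. The third is immediate.

By (1), a commitment and a deterministic best response form a plan of margin $0$. A best response most favorable to the leader can be taken deterministic. Conversely, take a plan of margin $0$ and answer departures with minimizers of $U$. By backward induction, obeying is worth at least $U(s)$ at every reached history. Departing is worth at most $U(s)$. So obeying is a best response, which proves the equality. ∎

*Proof of Theorem 4.1.* For the negative claims, apply Theorem 5.1 with $K=2^j$, $n=3j$ and $\eta=2^{-j}$. The opponent is $1$-rational and the presentation has $O(\log K)$ states. The error term tends to zero. The regret against any larger value is therefore $\Omega(K)$, which rules out attainability. For exact best responders, use part (c) with the same $K$ and $n$.

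The positive claim in (a) follows from Theorem 6.1, since presentations preserve $V^{\rm thr}$ and the gaps.

For the positive claim in (b), let $g\in(0,1]$ be a lower bound on all the differences $|W^E(s,a)-U(s,a')|$ in the definition of genericity. Taking $E=\emptyset$ shows that secure actions are unique and $\Delta_{\min}\ge g$.

We first show that $V(\gamma,\mathcal S^\star)\to V^{\rm reh}$ as $\gamma\to0$. Write $W=W^{\mathcal S^\star}$. An insecure pair with $W(s,a)\ge U(s)$ satisfies $W(s,a)\ge U(s)+g$. So, from any state of $\mathcal S^\star$, the plan in which both agents maximize $W$ stays in $\mathcal S^\star$ and has margin $g$. It gives the opponent $W$, the most that any plan staying in $\mathcal S^\star$ can give.

Take any plan of margin $0$ in $\mathcal S^\star$. After each action, with probability $\xi$, let a signal switch both agents permanently to maximizing $W$. The opponent's return does not decrease at any history. At an insecure action it becomes at least

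$$(1-\xi)U(s)+\xi W(s,a)\ge U(s)+\xi g.$$

The leader loses at most $\xi H^2$. This proves the convergence.

Given $v<V^{\rm reh}$, choose $\gamma\le g$ with $V(\gamma,\mathcal S^\star)\ge v$. Let $d$ be the smallest positive product of transition probabilities along a path of $G$. Let $L$ be the number of states of $G$. Then $\mathrm{Reach}$ is reachability with positive probability, and $E_{L+1}=E_L$. Since $\gamma\le g$, the set $E_L$ is closed, so it contains $\mathcal S^\star$.

Now take a presentation without copying. By induction on $j$, its $j$-th set contains all the states that replace those of $E_j$. Every plan of $G$ can be reproduced in it with the same values and margin. Theorem 7.1 thus applies with a benchmark of at least $v$. The parameters $\gamma,d,L$ depend only on $G$, so $v$ is attainable with $\alpha=3/4$. ∎

## E AUXILIARY LEMMAS

**Lemma E.1.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following holds. For all $k$ and $i$, all $x$ with $\beta_k(x)<H$, and all functions $f$ from successors to $[0,H]$,*

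$$\big|\widehat r_{i,k}(x)+\widehat P_kf(x)-r_i(x)-Pf(x)\big|\le\beta_k(x).$$

*On $\mathcal E$, at every pair,*

$$r_2+P\underline V_k-2\beta_k\le\underline Q_k\le U,\tag{10}$$

$$\min\{H,\ r_1+P\overline V_k\}\le\overline Q_k\le r_1+P\overline V_k+2\beta_k.\tag{11}$$

*Proof.* Fix a pair and a sample size $N\le K$. The pair has at most $S$ successors. Apply Hoeffding's inequality with a union bound over their subsets. The total variation error is at most $\sqrt{S\iota/N}$, except with probability $e^{-\iota}$. Both reward errors are at most $\sqrt{\iota/(2N)}$, except with probability $4e^{-\iota}$. A union bound over pairs and sample sizes gives the first claim.

When $\beta_k(x)<H$, inequalities (10) and (11) follow from the first claim, using backward induction for $\underline Q_k\le U$. When $\beta_k(x)=H$, we have $\overline Q_k(x)=H$. We also have $\underline Q_k(x)=0$, because empirical paths have at most $H$ moves. The inequalities are then immediate. ∎

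**Lemma E.2.** *Over any set of $t$ episodes, $\sum_kB_k\le6C\sqrt t$.*

*Proof.* A pair is visited at most once per episode. At its $j$-th visit within the set, its count is at least $j-1$. Its bonus is thus at most $3H\sqrt{S\iota/j}$. A pair visited $t_x$ times contributes at most $6H\sqrt{S\iota t_x}$. There are at most $SA$ pairs and $\sum_xt_x\le Ht$, so the Cauchy–Schwarz inequality gives the claim. ∎

**Lemma E.3.** *Let $Z_1,\dots,Z_K$ be adapted. Each of the following holds with probability at least $1-e^{-\iota}$.*

*(a) If $|Z_k|\le cI_k$ with $I_k\in\{0,1\}$, $\sum_kI_k\le m$ and $m\ge4\iota$, then $\sum_kZ_k\le\sum_k\mathbb E_kZ_k+2c\sqrt{m\iota}$.*

*(b) If $Z_k\in[0,c]$, then $\sum_kZ_k\le2\sum_k\mathbb E_kZ_k+c\iota$.*

*Proof.* For (a), put $\lambda=\sqrt{\iota/m}/c$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the variable $\exp\sum_k(\lambda Z_k-\lambda^2Z_k^2-\lambda\mathbb E_kZ_k)$ has mean at most one. Apply Markov's inequality and $\sum_kZ_k^2\le c^2m$.

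For (b), $e^y\le1+2y$ on $[0,1]$. Hence $\exp\sum_k(Z_k-2\mathbb E_kZ_k)/c$ has mean at most one, and Markov's inequality applies again. ∎
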